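# How long can $\mathbb L_2$-boosting run on the generalized Hoeffding decomposition? A sharp bound on the number of iterations

Claude

*Autonomous unpublished manuscript*

*Abstract:* Champion, Chastaing, Gadat and Prieur estimate a sparse second-order Hoeffding decomposition by an empirical Gram–Schmidt step followed by $\mathbb L_2$-boosting. They obtain consistency after $C\log n$ iterations when $\log p=O(n^{1-\xi})$ and the pairwise Gram determinants are at least of order $n^{-\vartheta}$. For $0<\xi<1$ and $0\le\vartheta<\xi/2$, we find all the deterministic numbers of iterations $k_n$ for which this conclusion holds. Under their assumptions, completed by a bound on the norms of the atoms, the estimator is consistent in every model if and only if $k_n\to\infty$ and $k_n=o(n^{\xi-\vartheta/2}/\sqrt{\log n})$. The error on the sample still vanishes when $k_n\to\infty$ and $k_n=o(n^\xi)$. Between these two scales, we construct models with two nonzero coefficients in which boosting builds up a large error on a set that its sample has missed.

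*Key words and phrases:* $\mathbb L_2$-boosting, dependent variables, early stopping, generalized ANOVA decomposition, lower bound.

## 1. Introduction

A function of dependent inputs can be expanded into hierarchically orthogonal components (Stone (1994), Hooker (2007)). Chastaing, Gamboa and Prieur (2012) base their sensitivity indices on this expansion. To estimate it with many inputs, Champion, Chastaing, Gadat and Prieur (2013), hereafter CCGP, build a dictionary from one sample and run $\mathbb L_2$-boosting on another. One of their stated aims is to find an optimal number of iterations. Their Theorem 2 gives consistency for $k_n=C\log n$. As in Bühlmann (2006), the logarithm comes from an error bound that is multiplied by $5/2$ at each step.

We ask how many iterations can really be allowed. Counting parameters suggests $n/\log p$, that is, $n^\xi$. This count does control the error at the sample points. For the $\mathbb L_2$ error, however, the limit is

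$$k_n^*=\frac{n^{\xi-\vartheta/2}}{\sqrt{\log n}}.\tag{1.1}$$

Degenerate Gram matrices therefore cost a power of $n$. A factor $\sqrt{\log n}$ is lost even when they are uniformly invertible.

Earlier work concerns other settings. Barron, Cohen, Dahmen and DeVore (2008) study truncated versions of the orthogonal and relaxed greedy estimators. Sancetta (2016) gives prediction rates for several greedy methods. Luo, Spindler and Kück (2016) treat $\mathbb L_2$-boosting for a fixed design under sparse eigenvalue conditions, and Stankewitz (2022) studies stopping rules for its orthogonal variant. Su, Li and Liu (2026) consider the interpolation limit for Gaussian designs. We know of no earlier necessary and sufficient condition on $k_n$ in the setting of CCGP.

Three ideas are borrowed. The length of the boosting path is controlled by the method of DeVore and Temlyakov (1996). The passage from the sample to the population combines the encoding by multiplicative updates of Zhang (2002) with a decomposition into level sets, as in Haviv and Regev (2016). Unobserved cells of mass $(\log n)/n$ appear in the lower bounds of Grønlund et al. (2019) for voting classifiers. There it is enough that a bad combination of atoms exists. The main difficulty here is to make the algorithm produce one.

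Section 2 recalls the estimator and Section 3 states the results. Section 4 describes the examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. The two-step estimator

### 2.1 Notation

Let $Y=f(\mathbf X)+\varepsilon$, where $\mathbf X=(X_1,\dots,X_p)$ and $\varepsilon$ is centered and independent of $\mathbf X$. The model may depend on $n$. We observe two independent i.i.d. samples $\mathcal O_1$ and $\mathcal O_2$. We give each the size $n$ rather than $n/2$, which only affects constants.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the law of $\mathbf X$. Their empirical versions on $\mathcal O_2$ are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The mean of $\psi$ on $\mathcal O_1$ is $\mathbb P_1\psi$.

### 2.2 Step 1: the dictionary

Fix $L\ge1$. For each $i$, let $1,\phi^i_1,\dots,\phi^i_L$ be orthonormal functions of $X_i$. Let $A^{ij}$ be the Gram matrix of the $2L$ nonconstant functions attached to $i\ne j$.

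The *atoms* are the main effects $\phi^i_l$ and the interactions. An interaction is the residual of a product $\phi^i_l\phi^j_{l'}$ after projection on the constants and these $2L$ functions. Its estimate $\hat\phi$ is the least squares residual computed on $\mathcal O_1$, which solves the empirical orthogonality equations of CCGP, Section 6.3. For main effects, $\hat\phi=\phi$. The signal is $f=\sum_\phi\beta_\phi\phi$.

### 2.3 Step 2: boosting

Fix $\gamma\in(0,1]$ and start from $\hat f_0=0$. At time $m$, let $R_m=Y-\hat f_m$ and choose an atom $\hat\phi_m$ that maximizes $|\langle R_m,\hat\phi\rangle_n|$. Ties are broken arbitrarily. Set

$$y_m=\langle R_m,\hat\phi_m\rangle_n,\qquad \ell_m=|y_m|,\qquad \hat f_{m+1}=\hat f_m+\gamma y_m\hat\phi_m .$$

This is Algorithm 2 of CCGP. The atoms are not rescaled and the output is not truncated.

## 3. Consistency and the number of iterations

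### 3.1 Assumptions

Fix $0<\xi<1$, $0\le\vartheta<\xi/2$, and a number $N$ with

$$1<N<2-\frac{\vartheta}{\xi-\vartheta}.$$

This interval is not empty. A sequence of models is *admissible* if the following conditions hold with constants independent of $n$.

**Bounded assumptions $(\mathbf H_b)$.** We have $\|\phi_l^i\|_\infty\le C$, $\log p\le Cn^{1-\xi}$ and $\det A^{ij}\ge cn^{-\vartheta}$ for $i\ne j$.

**Noise assumption $(\mathbf H_\varepsilon)$.** We have $\mathbb E\varepsilon^4\le C$.

**Sparsity assumption $(\mathbf H_s)$.** We have $\|\beta\|_1\le C$.

**Norm assumption $(\mathbf H_N)$.** Every atom satisfies $\|\phi\|^2\le N$.

Assumptions $(\mathbf H_b)$ and $(\mathbf H_s)$ are those of CCGP, and $(\mathbf H_\varepsilon)$ is weaker than their moment of order $q>4/\xi$. They do not list $(\mathbf H_N)$, but their proof uses $\|\phi\|=1$, which Step 1 does not guarantee. Some bound of this kind is needed, since a step with $\gamma\|\hat\phi_m\|_n^2>2$ increases the empirical risk.

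Throughout, we put

$$r=\lceil n^{1-\xi}\rceil,\qquad\lambda=\sqrt{r/n}\sim n^{-\xi/2}.$$

### 3.2 Main results

The first result bounds the error along the whole boosting path.

**Theorem 1.** *Consider an admissible sequence of models. Fix $\kappa$ with $\vartheta/(\xi-\vartheta)<\kappa<2-N$, and let $\Gamma_k=k^{1/(2+\kappa)}+k\lambda$. There is a constant $C$ such that, with probability tending to one, for all $k\ge1$,*

$$\|\hat f_k-f\|_n^2\le C\big(k^{-\kappa/(2+\kappa)}+\lambda\Gamma_k\big),\tag{3.1}$$

$$\|\hat f_k-f\|^2\le C\big(k^{-\kappa/(2+\kappa)}+\lambda\Gamma_k+n^{\vartheta}\lambda^2\Gamma_k^2\log n\big).\tag{3.2}$$

The second shows that the restriction imposed by the last term of (3.2) is real.

**Theorem 2.** *Let $(k_n)$ be deterministic, with $\limsup k_n/k_n^*>0$. There are an admissible sequence of models and a constant $c>0$ such that, along a subsequence,*

$$\mathbb P\big(\|\hat f_{k_n}-f\|\ge c\big)\longrightarrow1 .$$

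*In these models $L=1$, the noise is standard Gaussian and $\beta$ has at most two nonzero entries. The inputs have uniform marginals and, for each $n$, a density bounded above and below on $[0,1]^p$.*

The last property ensures that the generalized Hoeffding decomposition exists and is unique (Chastaing, Gamboa and Prieur (2012), Theorem 1 and Proposition 3).

**Corollary.** *A deterministic sequence $(k_n)$ gives $\|\hat f_{k_n}-f\|\to0$ in probability for every admissible sequence of models if and only if $k_n\to\infty$ and $k_n=o(k_n^*)$.*

*Proof.* The inequality $\kappa>\vartheta/(\xi-\vartheta)$ is equivalent to

$$\frac{\xi-\vartheta/2}{2+\kappa}<\frac{\xi-\vartheta}2.$$

Hence $k_n=o(k_n^*)$ implies $n^{\vartheta/2}\lambda\Gamma_{k_n}\sqrt{\log n}\to0$, and (3.2) gives sufficiency. Theorem 2 shows that $k_n=o(k_n^*)$ is necessary.

Finally, suppose that $k_n\le k$ infinitely often. Take $2k+1$ independent inputs with sign-valued main effects, and let $f$ be the average of these main effects. The estimator ignores at least one input, so its error is at least $1/(2k+1)$. ∎

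**Remark.** If $k_n^*\le k_n=o(n^\xi)$, then (3.1) shows that $\|\hat f_{k_n}-f\|_n\to0$ in the models of Theorem 2. Even the values of $f$ on $\mathcal O_2$ would not reveal the failure.

*Sketch of proof of Theorem 2.* Almost all the selected atoms contain two parts that the algorithm can choose independently. The first part fits noise and keeps the steps of order $\lambda$. The second has height up to $n^{\vartheta/2}$ on many cells of mass about $(\log n)/n$. It also carries a small multiple of the signal, so the algorithm gains by raising the fit on these cells.

On a cell that contains an observation, the residual soon resists. On the missed cells, whose number is about $r$, nothing does. After $k$ steps the fit there is of order $n^{\vartheta/2}k\lambda$, on a set of mass $\lambda^2\log n$. Its squared norm is of order $(k/k_n^*)^2$.

## 4. The examples

### 4.1 From features to inputs

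We take $L=1$ and describe the main effects $\phi^i$, called *features*, as random variables on a finite latent space. They are centered and have variance one.

To obtain inputs, divide $[0,1]$ into intervals whose lengths are the probabilities of the values of $\phi^i$. Given the latent variable, draw the $X_i$ independently and uniformly in the corresponding intervals. Each $\phi^i$ is then a step function of a uniform variable $X_i$. Finally, with probability $n^{-2}$, replace $\mathbf X$ by a uniform point of $[0,1]^p$.

This replacement makes the density positive and preserves the marginals. It only decreases the absolute correlations between features. With probability tending to one it affects neither sample, and any squared norm is at least $1-n^{-2}$ times its latent value. We may therefore study the algorithm on the latent space.

### 4.2 First model: $c_1k_n^*\le k_n=o(n^\xi)$

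**Parameters.** Put $s=k_n\lambda^2$, so that $s\to0$ and $s\ge c_1n^{-\vartheta/2}/\sqrt{\log n}$. Let $K$ be a power of two of order $n^{(\xi/2-\vartheta)/2}$, and let $h=\log K$. Then

$$Kh\lambda/s^2\longrightarrow0 .\tag{4.1}$$

Fix $q\in(0,1/4]$ with $1/(1-q)<N$. We will choose small positive constants $\alpha$, $\eta$ and $c_3$, in this order. Set

$$\rho=\eta^2n^{-\vartheta/2},\qquad \mu=\frac{c_2}{s\sqrt h},\qquad \delta=\frac{c_3\lambda}{rs},$$

where $c_2>0$ is a constant small enough that $\mu\le n^{\vartheta/2}$.

**Latent space.** It is partitioned as follows.

- There are cells $C_x$, indexed by $x=(i,l)\in[1:r]\times[1:K]$, each of mass $h/n$.
- There is a set $F$ of mass $\eta\lambda$. We write $D=F\cup\bigcup_xC_x$.
- The rest is divided into sets $Q$ and $B$, in proportions $1-q$ and $q$.

Independently of this partition, draw independent fair signs $\sigma,\zeta_1,\zeta_2,\zeta_3,\omega_1,\dots,\omega_{2r}$. Write $\omega_S=\prod_{i\in S}\omega_i$, and define $\zeta_S$ likewise. Put $\zeta=\zeta_1\zeta_2$ and $W=q1_Q-(1-q)1_B$.

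**Signal.** Let $\zeta_4=\zeta_1\zeta_2\zeta_3(1_Q-1_F)$. The four *signal features* are

$$\phi^l=\zeta_l1_{Q\cup F}/\sqrt{\mathbb P(Q\cup F)},\qquad 1\le l\le4.$$

The product of two of them is orthogonal to $1$ and to both factors, so it is an atom. We take

$$f=\tfrac12\mathbb P(Q\cup F)(\phi^1\phi^2-\phi^3\phi^4)=\zeta1_F .$$

**Patterns.** Let $\mathcal A=\{\pm\omega_S1_B:S\neq\emptyset\}$. Let $\mathsf H$ be a Hadamard matrix of order $K$. Let $\mathcal X$ consist of the arrays $\chi(i,l)=\varsigma_i\mathsf H_{tl}$, where $\varsigma\in\{\pm1\}^r$ and $t\in[1:K]$. Define

$$e_x=\mu\zeta1_{C_x}+\delta f,\qquad v_\chi=\sum_x\chi(x)e_x .$$

To each $j=(a,\chi)\in\mathcal A\times\mathcal X$ we assign its own function

$$t_j=\Big(\frac{1+\omega_1}2\,\omega_S+\frac{1-\omega_1}2\,\omega_{S'}\Big)1_B,$$

where $S,S'$ are nonempty subsets of $[2:2r]$ and $t_j\perp a$. This is possible because each $j$ has at least $(2^{2r-1}-2)^2$ choices, and there are at most $2^{3r+1}K$ indices. Two distinct $t_j$ have correlation $0$ or $1/2$.

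**The other features.** Put

$$p_Q=1-\rho^2q^2,\qquad p_B=\eta^2-\rho^2\big((1-q)^2+\alpha^2\big),\qquad \bar p=(1-q)p_Q+qp_B .$$

For $j=(a,\chi)$, define

$$u_j=W-\alpha(a+v_\chi),\qquad Z_j=\sigma1_Q+\eta t_j+\sigma\sqrt{\bar p+\rho^2u_j^2}\;1_D,$$

$$\phi^{j\pm}=\frac{Z_j\pm\rho u_j}{\|Z_j+\rho u_j\|}.$$

The functions $1,Z_j,u_j$ are orthogonal, so both features are standardized. A direct check on $Q$, $B$ and $D$ gives

$$Z_j^2-\rho^2u_j^2=\bar p+(p_Q-p_B)W-2\alpha(1-q)\rho^2a.\tag{4.2}$$

**Admissibility.** We have $|v_\chi|=\mu$ on the cells and $|v_\chi|\le\delta rK=o(1)$ on $F$. Thus $\rho|v_\chi|\le\eta^2$, and $\|v_\chi\|^2=o(\lambda)$ by (4.1). The features are bounded, and there are $e^{O(r)}$ of them.

The features $\phi^{j\pm}$ are positively correlated. The distance between $\phi^{j+}$ and $\phi^{j-}$ is of order $\rho$. For different indices $j$, the distance is at least of order $\eta$, because of the $t_j$. Each signal feature is orthogonal to every other feature. This proves $(\mathbf H_b)$.

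A product of two features has squared norm at most $1/(1-q)+C\eta+o(1)$. This proves $(\mathbf H_N)$ for small $\eta$. The other two assumptions are clear.

### 4.3 Second model: $k_n\ge c_1n^\xi$

The latent variable $(x,\sigma)$ is uniform on $[1:n]\times\{\pm1\}$, and $f=0$. The features are $\sigma U_j(x)$, $j\le4^r$, for vectors $U_j\in\{\pm1\}^n$ chosen in Section 6.4. Their pairwise correlations will be at most $1/2$ in absolute value, which makes the model admissible.

## 5. Conclusions and perspectives

The logarithmic number of iterations in CCGP can be raised to $o(n^{\xi-\vartheta/2}/\sqrt{\log n})$, and no further. This is a worst-case statement for second-order interactions and fixed $L$. Theorem 1 holds simultaneously for all $k$, so it also covers data-dependent stopping. Theorem 2 concerns deterministic $k_n$, and its model depends on that sequence. We have not determined the limit when the atoms are rescaled before boosting, or when $\vartheta\ge\xi/2$.

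## 6. Appendix

### 6.1 Notation and reminder

"With high probability" means with probability tending to one. We use the following consequence of Bernstein's inequality and a union bound. Consider $e^{O(r)}$ functions bounded by $b$, with variances at most $v^2$. With high probability, all their empirical means are within

$$O(v\lambda+b\lambda^2)\tag{6.1}$$

of their expectations.

### 6.2 An inequality on $\ell_1$ balls

Bounds of the following type with a squared logarithm are known from the study of restricted isometries (Haviv and Regev (2016), Brugiapaglia et al. (2021)). We need a single logarithm, which we obtain by letting all scales share one entropy budget. We claim no priority for this lemma.

**Lemma 1.** *Let $\psi_1,\dots,\psi_P$ be functions bounded by one, and let $n\ge2$. With probability at least $1-2/n^2$, every $g=\sum_jb_j\psi_j$ satisfies*

$$\|g\|^2\le C\|g\|_n^2+C\|b\|_1^2\,\frac{\log(2P)\log n}{n},$$

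*where $C$ is an absolute constant.*

*Proof.* We may assume that $\|b\|_1=1$. Then $g=g_\pi$ is the average of the $2P$ functions $\pm\psi_j$ under a probability vector $\pi$. Draw an independent copy of the sample, with norm $\|\cdot\|_{n'}$. Pair its points with those of the sample, and condition on the unordered pairs.

Let $J=\lceil\log_2n\rceil$ and $\theta_l=2^{-l}$. Start from the uniform probability vector $w$ and run phases $l=1,\dots,J$. In phase $l$, look for one of the $2n$ points $x$ at which $|g(x)-g_w(x)|>\theta_l$. If there is one, let $\varsigma$ be the sign of $g(x)-g_w(x)$, multiply the weight of each function $\psi$ by $e^{\varsigma\theta_l\psi(x)}$, and renormalize. Repeat until no such point remains.

By Hoeffding's lemma, each update decreases the relative entropy $\mathrm{KL}(\pi\|w)$ by at least $\theta_l^2/2$. Initially this entropy is at most $\log(2P)$. If $m_l$ is the number of updates in the first $l$ phases, it follows that

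$$\sum_l\theta_l^2m_l\le\tfrac83\log(2P).\tag{6.2}$$

Let $I_l$ be the set of points at which $|g_w|>2\theta_l$ after phase $l$. Then $\{|g|>3\theta_l\}\subseteq I_l\subseteq\{|g|>\theta_l\}$. At all $2n$ points we therefore have

$$g^2\le36\sum_l\theta_l^21_{I_l}+9\theta_J^2,\qquad\sum_l\theta_l^21_{I_l}\le\tfrac43g^2.\tag{6.3}$$

For a fixed set $I$ of points, let $n(I)$ and $n'(I)$ be its counts in the two samples. Since $e^{1/2}+e^{-3/2}<2$, we have $\mathbb E\exp\{(n'(I)-3n(I))/2\}\le1$.

The set $I_l$ is determined by $l$ and a word of length $m_l$ in an alphabet of size $4nJ$. Apply Markov's inequality and sum over all words. Outside an event of probability $n^{-2}$, for all $g$ and $l$,

$$n'(I_l)\le3n(I_l)+4(m_l+1)\log(4nJ).$$

Together with (6.2) and (6.3), this gives $\|g\|_{n'}^2\le144\|g\|_n^2+C\log(2P)(\log n)/n$.

Finally, suppose that some $g$ violates the lemma, with a sufficiently large constant. Then $\|g\|^2\ge8/n$. By Chebyshev's inequality, $\|g\|_{n'}^2\ge\|g\|^2/2$ with conditional probability at least $1/2$, and in that case the preceding bound fails. ∎

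### 6.3 Proof of Theorem 1

Put $M_n=n^{\vartheta/2}$, so that $M_n^2\lambda\to0$. Let $f^\circ=\sum_\phi\beta_\phi\hat\phi$.

**Lemma 2.** *With high probability, $\|f-f^\circ\|_n^2\le\lambda$ and, uniformly over the atoms,*

$$\|\hat\phi-\phi\|\le CM_n\lambda,\qquad\|\hat\phi\|_\infty\le CM_n,\qquad\|\hat\phi\|_n^2\le N+o(1),\qquad|\langle\varepsilon,\hat\phi\rangle_n|\le C\lambda .$$

*Proof.* The eigenvalues of $A^{ij}$ are at most $2$, so the smallest is at least $cn^{-\vartheta}$. Let $\Phi$ be the vector of the $2L$ main effects of the pair. Then $\Psi=(1,(A^{ij})^{-1/2}\Phi)$ is orthonormal and bounded by $CM_n$. Every interaction $\phi$ of this pair is orthogonal to $\Psi$ and is also bounded by $CM_n$.

Apply (6.1) on $\mathcal O_1$, with $v=CM_n$ and $b=CM_n^2$. It gives $\mathbb P_1\Psi\Psi^t=I+O(M_n\lambda)$ and $\mathbb P_1\phi\Psi=O(M_n\lambda)$. Since

$$\hat\phi=\phi-\Psi^t(\mathbb P_1\Psi\Psi^t)^{-1}\mathbb P_1\phi\Psi,$$

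the first two bounds follow.

Now condition on $\mathcal O_1$. The third bound follows from (6.1). The bound on $\|f-f^\circ\|_n^2$ follows from Markov's inequality, because $\|f-f^\circ\|^2\le CM_n^2\lambda^2=o(\lambda)$.

Let $\varepsilon'$ be the centered version of $\varepsilon1\{|\varepsilon|\le\lambda^{-1/2}\}$. By (6.1), $|\langle\varepsilon',\hat\phi\rangle_n|\le C(\lambda+M_n\lambda^{3/2})\le C\lambda$. The maximum of $|\langle\varepsilon-\varepsilon',\hat\phi\rangle_n|$ over the atoms has expectation at most $CM_n\lambda^{3/2}=o(\lambda)$. ∎

We work on this event, together with $\|\varepsilon\|_n\le C$. Fix $\kappa'\in(\kappa,2-N)$ and put

$$d_m=\|f-\hat f_m\|_n^2,\qquad G_m=1+\|\beta\|_1+\gamma\sum_{i<m}\ell_i .$$

Expanding the squares gives

$$\|R_{m+1}\|_n^2\le\|R_m\|_n^2-\gamma\kappa'\ell_m^2,\qquad d_{m+1}\le d_m-\gamma\kappa'\ell_m^2+C\lambda\ell_m .\tag{6.4}$$

In particular, $\ell_m\le C$. The coefficients of $f^\circ-\hat f_m$ have $\ell_1$ norm at most $G_m$, so

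$$d_m\le\sqrt{\lambda d_m}+G_m(\ell_m+C\lambda).$$

By Young's inequality,

$$\kappa'\ell_m\ge\kappa d_m/G_m-C\lambda.\tag{6.5}$$

With $x=\gamma\ell_m/G_m$, we obtain $d_{m+1}\le(1-\kappa x)d_m+C\lambda\ell_m$. Multiply by $G_{m+1}^\kappa$, use $(1-\kappa x)(1+x)^\kappa\le1$, and sum. This gives

$$d_m\le CG_m^{-\kappa}+C\lambda G_m.\tag{6.6}$$

We next show that $G_k\le C\Gamma_k$. We may suppose that $G_k$ exceeds a large constant. Since the steps are bounded, there is an $m<k$ with $G_k/4\le G_m\le G_k/2$. The Cauchy–Schwarz inequality, (6.4) and (6.6) yield

$$\frac{G_k^2}{4k}\le\sum_{m\le i<k}\ell_i^2\le CG_k^{-\kappa}+C\lambda G_k,$$

which proves the claim.

Some $m<k$ has $\ell_m\le G_k/(\gamma k)$. Applying (6.5) at that time and then (6.4), we get $d_k\le CG_k^2/k+C\lambda G_k$. Since $\min(G^{-\kappa},G^2/k)\le k^{-\kappa/(2+\kappa)}$ for all $G>0$, this bound and (6.6) prove (3.1).

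Finally, condition on $\mathcal O_1$ and apply Lemma 1 to the functions $\hat\phi/(CM_n)$ and to $g=f^\circ-\hat f_k$. We get

$$\|f^\circ-\hat f_k\|^2\le C(d_k+\lambda)+CM_n^2G_k^2\lambda^2\log n .$$

As $\|f-f^\circ\|^2=o(\lambda)$, this proves (3.2). ∎

### 6.4 Proof of Theorem 2

After passing to a subsequence, we are in the range of Section 4.2 or of Section 4.3. In both models, the following lemma keeps the steps from becoming small.

**Lemma 3.** *Let $m\le n$ and $\varsigma\in\{\pm1\}^m$. Let $U_1,\dots,U_J$ be pairwise independent and uniform on $\{\pm1\}^m$, with $J\ge4^r-1$. With high probability, uniformly in $m$ and $\varsigma$, every $z\in\mathbb R^m$ satisfies*

$$2\max_j|z\cdot U_j|\ge\lambda\,z\cdot\varsigma-\|z\|_1/n .$$

*Proof.* Put $\pi_j=J^{-1}\prod_l(1+\lambda\varsigma_lU_{jl})\ge0$. The sums $\sum_j\pi_j$ and $\sum_j\pi_jU_{jl}$ have expectations $1$ and $\lambda\varsigma_l$. Their variances are at most $(1+\lambda^2)^n/J\le e^r/J$. By Chebyshev's inequality, with high probability they are all within $1/n$ of their expectations. Now evaluate $\sum_j\pi_j\,z\cdot U_j$. ∎

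#### The first model

In this part, $C$ and $c$ depend only on $q$ and $\gamma$. The constants in $O(\cdot)$ may depend on all fixed parameters. All estimates are uniform over the atoms and over the times $m\le k_n$.

**Step 1: the samples.** Let $V$ be the set of indices of the cells missed by $\mathcal O_2$. Put $S_x=n\mathbb P_1(\zeta1_{C_x})$, $E_1=W/\|W\|$ and $E_2=\sigma1_Q/\|1_Q\|$. With high probability, Lemma 2 and the following statements hold.

(a) Consider products of at most three functions among the features, the $Z_j$, $E_1$, $E_2$ and the elements of $\mathcal A$. On both samples, their means are within $O(\lambda)$ of their expectations.

(b) On both samples, $F$ has mass $(\eta+o(1))\lambda$ and the cells have total mass $O(Kh\lambda^2)$. Moreover,
$$\|Y1_F\|_n^2=(2\eta+o(1))\lambda,\qquad\|Y1_{D\setminus F}\|_n^2=o(\lambda).$$

(c) We have $\langle\varepsilon,\psi\rangle_n=o(\lambda)$ for $\psi\in\{1,f,E_1,E_2\}$. For nonempty $S\subseteq\{1,2,3\}$, the functions $\zeta_S1_Q$ and $\zeta_S\sigma1_Q$ have empirical inner products $o(\lambda)$ with $1$ and with $\varepsilon$.

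(d) We have $|V|\le2r$, and at least $r/2$ of the rows $\{i\}\times[1:K]$ meet $V$.

(e) We have $\sum_{x\in V}S_x^2\le3rh$ and $\sum_xS_x^2\le2rKh$.

(f) Lemma 3 holds for the values of the $\omega_S$, $S\ne\emptyset$, at the points of $\mathcal O_2$ in $B$, with $\varsigma=\operatorname{sign}\varepsilon$.

Indeed, (a) follows from (6.1). Statements (b) and (c) follow from Chebyshev's inequality, as $n^{-1/2}=o(\lambda)$.

For (d), each cell is missed with probability $(1+o(1))/K$. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)): nondecreasing functions of disjoint groups of counts have nonpositive covariance. Hence a row avoids $V$ with probability at most $e^{-1}+o(1)$. The two counts in (d) also have variance $O(r)$, and Chebyshev's inequality applies.

For (e), the set $V$ is independent of $\mathcal O_1$. A sum of $S_x^2$ over $m$ fixed cells has mean $mh$ and variance $O(mh^2)$. For (f), distinct characters $\omega_S$ are pairwise independent.

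From now on the argument is deterministic. By (b) and (4.1), the means of $v_\chi^2$ and of $|v_\chi|$ are $o(\lambda)$ on both samples. Since $d_0\le\lambda$, summing (6.4) and using the Cauchy–Schwarz inequality gives

$$\sum_{m<k_n}\ell_m=O(s/\lambda),\qquad\sum_{m<k_n}\ell_m^2=O(s),\qquad\|\hat f_m\|_n^2=O(s).\tag{6.7}$$

The constants in (6.7) do not depend on $c_3\le1$.

**Step 2: three kinds of atoms.** Write $\tilde\psi=\psi-\mathbb P_1\psi$.

The *driving atoms* are the interactions of the pairs $(\phi^{j+},\phi^{j-})$. Such a pair spans the same space as $(Z_j,u_j)$. In the population regression of (4.2) on $(1,Z_j,u_j)$, the coefficient of $Z_j$ is zero. That of $u_j$ is $b+O(\lambda)$, where

$$b=\frac{(1-q)(p_Q-p_B+2\alpha^2\rho^2)}{1-q+\alpha^2},\qquad p_Q-p_B-b=\alpha^2\,\frac{p_Q-p_B-2(1-q)\rho^2}{1-q+\alpha^2}.$$

The Gram matrix of $(1,Z_j,u_j)$ is well conditioned, and the empirical moments have errors $O(\lambda)$. The normalizing factors of the features agree up to $O(\lambda)$. The estimated atom is therefore

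$$(\alpha^2b_0+O(\lambda))\tilde E_1+(\alpha b_1+O(\lambda))\tilde a+(\alpha b_2+O(\lambda))\tilde v_\chi+O(\lambda)\tilde Z_j .\tag{6.8}$$

Here the $O(\lambda)$ terms are scalars, and $b_0,b_1,b_2\in[c,C]$ do not depend on $j$.

The *auxiliary atoms* are the features $\phi^{j\pm}$ and their interactions for different indices $j$. Each estimated auxiliary atom has the form

$$w_1\tilde E_1+w_2\tilde E_2+\sum_{a\in\mathcal A}c_a\tilde a+\tilde\psi+O(\lambda)\cdot1,\tag{6.9}$$

where $|w|^2\le3/2$, $\sum_a|c_a|\le C\eta$, and $\psi$ is supported in $D$ with $|\psi|\le C$.

For a feature this is immediate, with $w_2\ge c$ and $|w_1|\le C\eta^2$. For an interaction, the product of the two features has inner product at most $C\eta^2$ in absolute value with each of them. The inverse of their Gram matrix has norm at most $C\eta^{-2}$. The regression coefficients are thus bounded by $C$, and expanding the product gives (6.9) with $w_1\ge c$. The bound on $|w|^2$ follows from the bound on products in Section 4.2 and $q\le1/4$.

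The *signal atoms* are those involving a signal feature. Each estimated signal atom is a sum of three terms:

- a bounded linear combination of the functions $\zeta_S1_Q$ and $\zeta_S\sigma1_Q$ in (c);
- a function supported in $F$ and bounded by $C$;
- a combination of $1$ and at most one $\phi^{j\pm}$, with coefficients $O(\lambda)$.

In particular, every estimated atom has mean $O(\lambda)$ on $\mathcal O_2$. With $\bar R_m=\langle R_m,1\rangle_n$, (6.7) gives

$$\max_{m\le k_n}|\bar R_m|+\sum_{m<k_n}|\bar R_{m+1}-\bar R_m|=O(s).\tag{6.10}$$

**Step 3: which atom is selected.** Put $[\psi]_m=\langle R_m,\tilde\psi\rangle_n$ and

$$\nu_m=([E_1]_m,[E_2]_m),\qquad\Lambda_m=\max_{a\in\mathcal A}[a]_m,\qquad\Xi_m=\max_{\chi\in\mathcal X}[v_\chi]_m,\qquad\mathcal E_m=\|R_m1_D\|_n^2 .$$

Call a time $m$ *regular* if no signal atom has been selected before it and $\mathcal E_i\le3\eta\lambda$ for all $i\le m$. Time $0$ is regular. We fix a regular time $m<k_n$ and show in Steps 3 to 5 that $m+1$ is regular.

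By (f), (6.7) and (6.10), we have $\Lambda_m\ge c\lambda$. If $\psi$ is supported in $D$, the Cauchy–Schwarz inequality gives

$$|\langle R_m,\psi\rangle_n|+|[\psi]_m|\le C\eta\lambda\|\psi\|_\infty.\tag{6.11}$$

Hence the inner product of $R_m$ with the auxiliary atom (6.9) is within $C\eta\Lambda_m$ of $w\cdot\nu_m$. Using one feature and one interaction, we obtain $|\nu_m|\le C(\ell_m+\eta\Lambda_m)$.

Both $\mathcal A$ and $\mathcal X$ are symmetric, and all pairs $(a,\chi)$ occur. By (6.8), the largest absolute inner product of $R_m$ with a driving atom is

$$\alpha^2b_0|\nu_{m,1}|+\alpha b_1\Lambda_m+\alpha b_2\Xi_m+O\big(\lambda(|\nu_m|+\Lambda_m+\Xi_m)\big).$$

This is at most $\ell_m$. For $\eta\le\alpha$, it follows that

$$\Lambda_m+\Xi_m\le C\ell_m/\alpha,\qquad|\nu_m|\le C\ell_m,\qquad\ell_m\ge c\alpha\lambda .\tag{6.12}$$

Suppose that the driving atom $(a,\chi)$ is selected, and let $\varsigma=\operatorname{sign}y_m$. Each of its three contributions must then be maximal up to $O(\lambda\ell_m)$. In particular,

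$$\varsigma\nu_{m,1}\ge|\nu_{m,1}|-O(\lambda\ell_m),\qquad\varsigma[v_\chi]_m\ge\Xi_m-O(\lambda\ell_m).\tag{6.13}$$

On $Q$, the function $\hat f_m$ is a combination of $1$ and $\sigma$, with bounded coefficients by (6.7). By (c), (6.10) and (6.11), the absolute inner product of $R_m$ with a signal atom is at most $C\eta\lambda+o(\lambda)+O(\lambda\ell_m)$. If $\eta/\alpha$ is small, this is less than $\ell_m$. No signal atom is selected at time $m$.

**Step 4: the auxiliary steps have small total length.** Define

$$\Theta_m=\big((|\nu_{m,1}|-\alpha\ell_m)_+^2+\nu_{m,2}^2\big)^{1/2}.$$

At an auxiliary step, $\nu_{m+1}=\nu_m-\gamma y_m(w+O(\lambda))$. If $\eta/\alpha$ is small, then $|y_m-w\cdot\nu_m|\le\ell_m/20$. Since $|w|^2\le3/2$, we get $|\nu_{m+1}|^2\le|\nu_m|^2-\gamma\ell_m^2/4$. By (6.12), for small $\alpha$,

$$\Theta_{m+1}\le|\nu_{m+1}|\le|\nu_m|-c\ell_m\le\Theta_m-c\ell_m/2 .$$

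At a driving step,

$$\nu_{m+1}=\nu_m-\gamma y_m\big((\alpha^2b_0,0)+O(\lambda)\big).$$

The selected atom has squared empirical norm at most $C\alpha^2$. Its inner product with $R_{m+1}$ therefore shows that $\ell_{m+1}\ge(1-C\alpha^2)\ell_m$.

If $|\nu_{m,1}|\le\alpha\ell_m/2$, then $|\nu_{m+1,1}|\le\alpha\ell_{m+1}$. Otherwise (6.13) shows that $|\nu_{m,1}|$ decreases by at least $c\alpha^2\ell_m$, while $\alpha\ell_m$ decreases by at most $C\alpha^3\ell_m$. For small $\alpha$, both cases give $\Theta_{m+1}\le\Theta_m+O(\lambda\ell_m)$.

These estimates also hold at all earlier times, and $\Theta_0=O(\lambda)$. By (6.7),

$$\sum_{i\le m,\ i\text{ auxiliary}}\ell_i=O(s).\tag{6.14}$$

**Step 5: the fit on $D$.** On $D$, write $\hat f_i=g_i+z_i$, where

$$g_i=\sum_x\theta_i(x)e_x$$

collects the multiples of $v_\chi$ added by the driving steps. The functions $E_1$ and $a$ vanish on $D$. Thus a driving step changes $z_i$ by $O(\lambda\ell_i)$ in the supremum norm, and an auxiliary step changes it by $O(\ell_i)$. By (6.7) and (6.14),

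$$\sum_{i\le m}\|z_{i+1}-z_i\|_\infty=O(s).\tag{6.15}$$

We record three consequences at a regular time $i$.

*The signal is not exhausted.* We have $|\theta_i(x)|=O(s/\lambda)$, with a constant independent of $c_3$. Every cell outside $V$ contains a point of $\mathcal O_2$, so

$$\frac{\mu^2}{n}\sum_{x\notin V}\theta_i(x)^2\le\|g_i\|_n^2=O(\lambda),\qquad\delta\sum_{x\notin V}|\theta_i(x)|=O(\sqrt{Kh\lambda})=o(1).\tag{6.16}$$

On $F$ we have $g_i=\tau_if$, where $\tau_i=\delta\sum_x\theta_i(x)$. As $|V|\le2r$, we can fix $c_3$ small enough that $|\tau_i|\le1/4$. Then

$$[f]_i=(1-\tau_i+o(1))\eta\lambda\ge\eta\lambda/2.$$

*The missed cells offer a gain.* For $x\in V$, we have $[e_x]_i=\delta[f]_i-\bar R_i\mu S_x/n$. For every $z\in\mathbb R^K$, the identity $z=K^{-1}\mathsf H^t\mathsf Hz$ gives

$$K^{-1}\sum_t|(\mathsf Hz)_t|\ge\|z\|_\infty .$$

In the definition of $\Xi_i$, optimize the row signs and then average over $t$. This bounds $\Xi_i$ below by the sum, over the rows, of the largest $|[e_x]_i|$ in the row. Keep one missed cell in each row that has one. By (d), (e) and (6.10),

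$$\Xi_i\ge\frac{r\delta\eta\lambda}{4}-O\Big(\frac{s\mu r\sqrt h}{n}\Big)=\frac{c_3\eta\lambda^2}{4s}-O(\lambda^2)\ge\frac{c_3\eta\lambda^2}{8s}.\tag{6.17}$$

*The mean on the first sample is small.* We have

$$\mathbb P_1g_i=\frac\mu n\sum_xS_x\theta_i(x)+\tau_i\mathbb P_1f .$$

By (e), the cells in $V$ contribute $O(\mu r\sqrt h\,s/(n\lambda))=O(\lambda)$. By (e) and (6.16), the others contribute $O(\lambda\sqrt{Kh\lambda})$. Hence

$$\mathbb P_1g_i=O(\lambda).\tag{6.18}$$

This bound extends to $i=m+1$, since one step changes the mean by $O(\lambda\ell_m)$.

We now expand $\mathcal E_{i+1}-\mathcal E_i$ and sum over $i\le m$. The quadratic terms total $O(\lambda\sum_i\ell_i^2)=O(s\lambda)$. The linear terms involving $z_{i+1}-z_i$ total $O(s\lambda)$, by (6.11) and (6.15). The remaining terms are $-2$ times

$$\langle R_i,g_{i+1}-g_i\rangle_n=[g_{i+1}-g_i]_i+\bar R_i\,\mathbb P_1(g_{i+1}-g_i).$$

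Summation by parts, (6.10) and (6.18) show that the last terms total $O(s\lambda)$. We apply (6.13) to the first terms, and the errors again total $O(\lambda\sum_i\ell_i^2)$. Therefore

$$\mathcal E_{m+1}\le\mathcal E_0-c\alpha\sum_{i\le m,\ i\text{ driving}}\ell_i\Xi_i+O(s\lambda).\tag{6.19}$$

Since $\mathcal E_0=(2\eta+o(1))\lambda$ and $s\to0$, time $m+1$ is regular. By induction, so is $k_n$.

**Step 6: conclusion.** Write $k=k_n$. By (6.12) and (6.14), the driving steps have total length at least $c\alpha s/\lambda$. Inserting (6.17) into (6.19), we find a constant $c_4>0$ such that

$$\mathcal E_k\le\mathcal E_0-c_4\lambda .$$

On the other hand, (b), (c) and (6.15) give

$$\mathcal E_k\ge\|R_k1_F\|_n^2\ge\mathcal E_0-2\tau_k\eta\lambda-o(\lambda).$$

Thus $\tau_k$ is bounded below by a positive constant. By (6.16), $\delta\sum_{x\in V}\theta_k(x)\ge c_5$ for a constant $c_5>0$. Let $C_V$ be the union of the missed cells. The Cauchy–Schwarz inequality yields

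$$\|g_k1_{C_V}\|^2=\frac{\mu^2h}{n}\sum_{x\in V}\theta_k(x)^2\ge\frac{\mu^2h\,c_5^2}{2nr\delta^2}=\frac{c_2^2c_5^2}{2c_3^2}.$$

On $C_V$ we have $f=0$ and $\hat f_k=g_k+O(s)$. Hence $\|\hat f_k-f\|$ is bounded away from zero.

#### The second model

Constants may now depend on all fixed parameters. Choose the $U_j$ independently and uniformly. By Hoeffding's inequality, with high probability all their correlations are at most $1/2$ in absolute value. It suffices to argue with high probability over both the $U_j$ and the samples, since Fubini's theorem then provides a deterministic choice.

Let $T_x$ be the sum of $\sigma\varepsilon$ over the points of $\mathcal O_2$ with first coordinate $x$. With high probability $n^{-1}\sum_x|T_x|\ge1/4$. Indeed, the values of $x$ observed exactly once already contribute $e^{-1}\sqrt{2/\pi}+o(1)$. Lemma 3, with $\varsigma_x=\operatorname{sign}T_x$ and $\operatorname{sign}0=1$, gives for all $m$

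$$2\ell_m\ge\lambda\big(1/4-\|\hat f_m\|_n\big)-O(1/n).$$

So $\ell_m\ge\lambda/20$ whenever $\|\hat f_m\|_n\le1/8$.

If this holds for all $m<k_n$, then $\sum_{m<k_n}\ell_m^2\ge c$, because $k_n\ge c_1n^\xi$. Otherwise, consider the first $m$ with $\|\hat f_m\|_n>1/8$. The second inequality in (6.4) gives

$$\frac1{64}\le C\lambda\sum_{i<m}\ell_i\le20C\sum_{i<m}\ell_i^2 .$$

In both cases, the first inequality in (6.4) shows that the empirical risk has decreased by a positive constant at time $k_n$. As $Y=\varepsilon$, we obtain $\langle\varepsilon,\hat f_{k_n}\rangle_n\ge c$.

Finally, $\hat f_{k_n}$ is a function on $2n$ equiprobable latent points. For each point $z$, let $T'_z$ be the sum of the noise values observed there. By Chebyshev's inequality, $\sum_z(T'_z)^2\le2n$ with high probability. Consequently

$$c\le\frac1n\sum_z\hat f_{k_n}(z)T'_z\le2\|\hat f_{k_n}\|.$$

This completes the proof of Theorem 2. ∎
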